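# Joint Conformal Inference for a Given Group of Users: The Price of Validity Is a Correlation Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured conformal inference for matrix completion covers the missing ratings of $K$ users on average over randomly formed groups. We ask what can be guaranteed for one given group, whose members may never have rated a common item. Bonferroni intervals are valid for such a group, but can waste a factor $K$ in the miscoverage level $\alpha$. We give a polynomial-time method that is valid in finite samples for every matrix and every group. For all but a vanishing fraction of groups, it is no wider than an oracle working at level $[1-(1-1/K)^K]\alpha>0.63\alpha$. This factor is optimal when members share no items, and we determine the optimal level at each higher order of overlap. We also show that matching the oracle at level $\alpha$, up to a small fixed tolerance, fails for a minimax fraction $\Theta(\log d/d^2)$ of groups, where $d$ is the number of ratings per user. No low-rank assumption is made.

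**Keywords:** conditional coverage; correlation gap; multicalibration; simultaneous inference.

## 1 Introduction

### 1.1 Uncertainty Estimation for a Given Group

A group recommender system needs intervals that hold jointly for the people it is serving. Liang, Xie, Tong and Sesia [1] build such intervals by calibrating on synthetic groups of observed entries from a common column. Their method, SCMC, guarantees coverage on average over a random group and a random item.

An actual group is not redrawn for every recommendation. Ten members of a film club want coverage for themselves, on average over the films they might watch. The test weights of SCMC can express this request if they are supported on the ten relevant rows. However, a calibration group then has positive weight only if it consists of those same users [1, Lemma 3]. Unless the whole club has rated a common film, the output is all of $\mathbb R^{10}$.

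The alternative is a Bonferroni correction of each member's own interval. Suppose the completion model errs badly for everybody on 9% of films and is accurate elsewhere. A joint 90% region can ignore those films, while individual 99% intervals must cover them. If no two members share a film, their own ratings cannot reveal that their errors coincide.

Can the ratings of strangers remove this loss, without assuming that the club resembles them?

### 1.2 Preview of Our Contributions

#### 1.2.1 Validity for Every Group

Most of the loss can be removed. We use the whole matrix to predict which items are risky for the group. Each risky item is counted as one failure, and the union bound is applied only to the remaining items. The members' own ratings then estimate this bound without bias, so poor predictions cannot harm validity.

For an $n\times n$ matrix observed at rate $p=n^{-\gamma}$, Theorems 1–3 give the following exact limits.

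| Sampling regime | Most members sharing an item | Best oracle level that a valid method can match |
|---|---|---|
| $1/2<\gamma<1$, using only the group's rows | $1$ | $\alpha/K$ |
| $1/2<\gamma<1$ | $1$ | $[1-(1-1/K)^K]\alpha$ |
| $1/(k+1)<\gamma<1/k$, with $k<K$ | $k$ | $\beta_k(\alpha)$, defined in (7) |

The relative loss $1-\beta_k(\alpha)/\alpha$ lies between $2^{-k-1}$ and $e^{-k/4}$, whatever the group size.

#### 1.2.2 Oracle Accuracy for Most Groups

One may instead keep the level $\alpha$ and accept failure on some groups. With $d$ ratings per user, a single user can be calibrated with failure probability exponentially small in $d$. Theorem 4 shows that for every $K\ge2$ the optimal failure probability is of order $\log d/d^2$. A spectral estimate combined with Chebyshev's inequality gives only $O(1/d)$.

### 1.3 Related Works

Conformal methods for single matrix entries are developed in [2–4]. For a fixed matrix, the guarantees of [1, 2] average over test entries or test groups. Lee, Kim and Jung [5] obtain intervals for matrix functionals by merging subset-wise regions through a majority vote. To our knowledge, the optimal width for a given group has not been studied.

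Linear programming bounds on the probability of a union go back to Boole and Hailperin [6]. The closest methodological idea is that of Ji, Lei and Spector [7]: in partially identified problems, dual variables fitted from covariates give valid bounds even when the fitted model is wrong. We use this idea together with calibration by upper confidence bounds [8]. Our problem has no covariates. We show that adequate ones can always be learned from a sparse matrix, and that the resulting bound is minimax optimal.

The learning step adapts the arguments behind weak regularity [9] and multicalibration [10], which are connected in [11]. The constant $1-(1-1/K)^K$ is the classical correlation gap of a union [12]. The exponential bound in Proposition 1 follows an argument of [13]. The gaps studied in [14, 15] compare arbitrary dependence with limited independence, whereas ours compares limited independence with full independence.

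Theorem 4 is related to one-sided matrix completion [16, 17], which estimates a Gram matrix under low-rank assumptions. Our upper bound combines minimum-distance selection [18] with median-of-means estimates [19]. Our lower bound is an information argument in the spirit of [20].

### 1.4 Outline of the Paper

Section 2 states the problem, and Section 3 presents the method and its optimality. Section 4 treats oracle accuracy, and Section 5 discusses limitations. Appendix A1 states two cited results. Appendix A2 contains the proofs.

## 2 Setup and Problem Statement

Let $M\in\mathbb R^{n_r\times n_c}$ be a fixed matrix, $\hat M$ a given estimate, and $R_{r,c}=|M_{r,c}-\hat M_{r,c}|$. Each entry belongs to the observed set $\Omega$ independently with known probability $p$. Given $|\Omega|$, this is the model of [1] with uniform weights. External randomization turns $\Omega$ into $m$ independent samples of rate $p/m$, because the union of such samples has rate at most $p$.

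A *group* is a tuple $x=(x_1,\dots,x_K)$ of distinct rows, with $2\le K\le n_r/2$. Its test item $c^*$ is uniform among the columns with no observed entry in these rows, or among all columns if there is no such column. By symmetry, $c^*$ is marginally uniform.

A *method* outputs a half-width $\hat\tau_x\in[0,\infty]$, giving the hyper-cube $\prod_i[\hat M_{x_i,c^*}\pm\hat\tau_x]$ used in [1]. It may use all observations, the item $c^*$, and external randomness. For $\alpha\in(0,1)$, it is **valid** if

$$\mathbb P\big[\max_iR_{x_i,c^*}\le\hat\tau_x\big]\ge1-\alpha\qquad\text{for every }M\text{ and every }x.\tag{1}$$

The group may therefore be chosen with full knowledge of $M$, though not of $\Omega$.

Write $\mathbb E_c$ for the average over columns. The group's miscoverage function and its *oracle half-width* at level $\beta$ are

$$F_x(\tau)=\mathbb E_c\,\mathbb I\big[\max_iR_{x_i,c}>\tau\big],\qquad\tau_x(\beta)=\min\{\tau\ge0:F_x(\tau)\le\beta\}.\tag{2}$$

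Let $X$ be a uniformly random group, independent of $\Omega$. Along a sequence of problems with $K$ and $\alpha$ fixed, a method **attains level $\beta$** if

$$\sup_M\mathbb P\big[\hat\tau_X>\tau_X(\beta)\big]\to0.\tag{3}$$

We seek the supremum of the levels attained by valid methods. Theorem 3(b) explains why the width is assessed on a random group.

## 3 Methods

### 3.1 Method Outline

Fix $k\in[K]$. The method will use items rated by up to $k$ members. Define

$$f(z)=1-\prod_{i=1}^K(1-z_i).$$

For $q\in[0,1]^K$, let $U_k(q)$ be the largest value of $\mathbb P[Z\ne0]$ over $k$-wise independent $Z\in\{0,1\}^K$ with mean $q$. By linear programming duality,

$$U_k(q)=\min\big\{P(q):P\text{ multilinear},\ \deg P\le k,\ P\ge f\text{ on }\{0,1\}^K\big\}.$$

The feasible polyhedron contains no line and does not depend on $q$, so the minimum is attained at one of finitely many vertices. We can therefore fix minimizers

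$$P_q(z)=\sum_{|S|\le k}a_S(q)\prod_{i\in S}z_i,\qquad\sum_S|a_S(q)|\le B,$$

with $B\ge1$ depending only on $K$. For $k=1$, we have $U_1(q)=\min\{1,\sum_iq_i\}$. In that case we take $P_q(z)=\sum_iz_i$ if $\sum_iq_i<1$, and $P_q=1$ otherwise.

Form three independent samples $\Omega_1,\Omega_2,\Omega_3$ of rate $p_1=p/3$. The first gives each user a grid $0=t_{r,0}\le\dots\le t_{r,J}$, which defines binary matrices $Q_j(r,c)=\mathbb I[R_{r,c}>t_{r,j}]$. The second gives predictions $\hat Q_j$ of these matrices, with entries in $[0,1]$.

For a group $x$ and $\tau\ge0$, let $j_i$ be the largest index with $t_{x_i,j_i}\le\tau$, and put

$$z^\tau(c)=\big(Q_{j_i}(x_i,c)\big)_{i\le K},\qquad q^\tau(c)=\big(\hat Q_{j_i}(x_i,c)\big)_{i\le K}.$$

As $\tau$ varies, $(j_1,\dots,j_K)$ takes at most $KJ+1$ values. Whatever the predictions are,

$$F_x(\tau)\le\tilde F_x(\tau):=\mathbb E_cf(z^\tau(c))\le V_x(\tau):=\mathbb E_cP_{q^\tau(c)}(z^\tau(c)).\tag{4}$$

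The third sample gives an unbiased estimate of the last quantity:

$$\hat V_x(\tau)=\mathbb E_c\sum_{|S|\le k}a_S(q^\tau(c))\prod_{i\in S}\frac{z_i^\tau(c)\,\mathbb I[(x_i,c)\in\Omega_3]}{p_1}.\tag{5}$$

With $C_0\ge1$ the absolute constant in Lemma 2, set

$$N=p_1^kn_c,\qquad D=\min\{p_1n_r,N\},\qquad L=\lfloor(D/C_0)^{1/5}\rfloor,\qquad J=\lceil L^{1/3}\rceil.$$

**Algorithm 1: Joint region for a given group**

1. If $L=0$, output $\infty$. Otherwise set $\delta=2B\sqrt{\log(2(KJ+1)N)/N}$, and output $\infty$ if $\delta\ge\alpha$.
2. Build the grids from $\Omega_1$, as described in Section 3.2.
3. Compute each $\hat Q_j$ from $\Omega_2$ by Algorithm 2.
4. Output $\hat\tau_x=\min\{\tau\ge0:\hat V_x(\tau)\le\alpha-2\delta\}$, with $\min\emptyset=\infty$.

Steps 2 and 3 are shared by all groups. For fixed $K$, the running time is polynomial in $n_r$ and $n_c$.

### 3.2 Assembling the Risk Predictions

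Suppose user $r$ has $m_r$ residuals in $\Omega_1$. Sort them, breaking ties by column index, and keep those whose rank is a multiple of $\lceil m_r/J\rceil$. Add zeros to obtain $J+1$ grid points.

**Lemma 1.** *If $\mu:=p_1n_c\ge J$, then for every fixed $x$ and $\tau$,*

$$\mathbb P\big[\tilde F_x(\tau)>F_x(\tau)+6K/J\big]\le2Ke^{-\mu/(3J)}.$$

An arbitrary binary matrix cannot be predicted entry by entry, but a weaker property suffices. Let $\langle A,W\rangle$ be the average of the entrywise product $A\circ W$. Let $\|W\|_\square=\max\langle W,uv^\top\rangle$, where $u,v$ range over sign vectors. For $\hat Q$ with values in $\{0,1/L,\dots,1\}$, define

$$\Delta(Q,\hat Q)=\sum_\ell\big\|(Q-\hat Q)\circ\mathbb I[\hat Q=\ell]\big\|_\square.$$

This is small when the predictions are calibrated on every submatrix.

**Algorithm 2: Calibrated completion of a binary matrix $Q$**

Set $Y=Q\circ\mathbb I[\Omega_2]/p_1$ and $\hat Q=0$. Repeat the following at most $L^2$ times.

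1. For each level $\ell$, apply Fact A1 to $(Y-\hat Q)\circ\mathbb I[\hat Q=\ell]$, obtaining sign vectors $u_\ell,v_\ell$.
2. Form the sign matrix $W=\sum_\ell u_\ell v_\ell^\top\circ\mathbb I[\hat Q=\ell]$.
3. Stop if $\langle Y-\hat Q,W\rangle\le2/L$. Otherwise replace $\hat Q$ by $\hat Q+W/L$, clipped to $[0,1]$.

**Lemma 2.** *There is an absolute constant $C_0$ such that, if $p_1\min\{n_r,n_c\}\ge C_0L^5$, then $\mathbb E\Delta(Q,\hat Q)\le C_0/L$ for every binary $Q$.*

### 3.3 A General Replacement Lemma

For most groups, the members' failures behave as if they were independent given their predicted risks. The next lemma makes this precise.

**Lemma 3.** *Let $h(q,z)$ be multilinear in $z$, with $|\partial h/\partial z_i|\le B$ for $q,z\in[0,1]^K$. Given $\Omega_1$ and $\Omega_2$,*

$$\mathbb E_X\sup_\tau\Big|\mathbb E_c\big[h(q^\tau(c),z^\tau(c))-h(q^\tau(c),q^\tau(c))\big]\Big|\le2BK(KJ+1)\sum_{j=0}^J\Delta(Q_j,\hat Q_j).$$

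Apply this to $h=f(z)$ and to $h=P_q(z)$, and use Lemma 2. Since $J^2/L=O(D^{-1/15})$ when $L\ge1$, we obtain

$$\mathbb E\sup_\tau\big|\tilde F_X(\tau)-\mathbb E_cf(q^\tau(c))\big|+\mathbb E\sup_\tau\big|V_X(\tau)-\mathbb E_cU_k(q^\tau(c))\big|\le C_KD^{-1/15}.\tag{6}$$

Thus the group's miscoverage is close to an average of $f$, and the bound we can certify is close to the same average of $U_k$.

### 3.4 Characterization of the Optimal Level

Define

$$\beta_k(\alpha)=\inf\big\{\mathbb E_\pi f(q):\mathbb E_\pi U_k(q)\ge\alpha\big\},\tag{7}$$

where $\pi$ ranges over finitely supported distributions on $[0,1]^K$.

**Proposition 1.** *We have $\beta_1(\alpha)=[1-(1-1/K)^K]\alpha$ and $\beta_K(\alpha)=\alpha$. For $1\le k<K$,*

$$(1-e^{-k/4})\alpha\le\beta_k(\alpha)\le(1-2^{-k-1})\alpha.$$

*For all $k$ and $0\le t\le\alpha$, we also have $\beta_k(\alpha)\le\beta_k(\alpha-t)+t/(1-\alpha)$.*

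### 3.5 Coverage and Width Bounds

**Theorem 1.** *Algorithm 1 is valid in the sense of (1). It remains valid if Algorithm 2 is replaced by any predictor that does not use $\Omega_3$.*

**Theorem 2.** *There is a constant $C=C(K,\alpha)$ such that, for every $M$ and $0<\varepsilon\le\beta_k(\alpha)$, Algorithm 1 satisfies*

$$\mathbb P\big[\hat\tau_X>\tau_X(\beta_k(\alpha)-\varepsilon)\big]\le\frac{C}{\varepsilon D^{1/15}}.$$

*It therefore attains every level below $\beta_k(\alpha)$ whenever $pn_r\to\infty$ and $p^kn_c\to\infty$.*

For $k=1$, the numbers of ratings per user and per item may diverge arbitrarily slowly. The next result shows that the level cannot be improved.

**Theorem 3.** *Let $n_c\to\infty$.*

*(a) If $1\le k<K$ and $p^{k+1}n_c\to0$, no valid method attains a level $\beta>\beta_k(\alpha)$. This holds even if all rows outside the group are fully observed.*

*(b) If $p^2n_c\to0$, no valid method that reads only the group's rows attains a level $\beta>\alpha/K$. If $X$ in (3) is replaced by a fixed group, no valid method of any kind does so.*

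## 4 Oracle Accuracy for Most Groups

We now drop (1) and ask how often the oracle can be matched. Let $n_r=n_c=n$ and $d=pn$, and define

$$\rho^*(\varepsilon)=\inf_{\text{methods}}\ \sup_M\ \mathbb P\Big[\hat\tau_X\notin\big[\tau_X(\alpha+\varepsilon),\tau_X(\alpha-\varepsilon)\big]\Big].$$

**Theorem 4.** *For every $K\ge2$ and $\alpha\in(0,1)$, there is $\varepsilon_0>0$ with the following property. For each $\varepsilon\in(0,\varepsilon_0]$, there are positive constants $\kappa,C,d_0$, depending only on $K,\alpha,\varepsilon$, such that*

$$\kappa\,\frac{\log d}{d^2}\le\rho^*(\varepsilon)\le C\,\frac{\log d}{d^2}\qquad\text{whenever }d_0\le d\le\sqrt n.$$

The rate has a simple interpretation. A user shares items with about $d^2$ others. If users fall into $H$ hidden taste classes, about $d^2/H$ of these encounters are informative, while identifying a class takes about $\log H$ bits. The classes therefore stay hidden when $H$ is of order $d^2/\log d$, and a fraction of order $1/H$ of groups contains two members of one class. The upper bound shows that no other structure is harder.

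## 5 Discussion

With sparse ratings, serving given groups has an unavoidable cost. It can be paid in the level, through the correlation gap, or in a fraction of order $\log d/d^2$ of exceptional groups.

These results are theoretical, and we report no experiments. They assume a fixed $K$, a known uniform sampling rate, and an estimate $\hat M$ obtained independently of $\Omega$. Atypical groups keep their coverage under Algorithm 1 but may receive wider regions. The exponent $1/15$ has not been optimized, and the estimator behind Theorem 4 takes exponential time. We leave open whether that rate is achievable in polynomial time, and how the optimal level changes under the heterogeneous weights of [1].

## References

1. Z. Liang, T. Xie, X. Tong, M. Sesia. Structured conformal inference for matrix completion with applications to group recommender systems. arXiv:2404.17561.
2. Y. Gui, R. F. Barber, C. Ma. Conformalized matrix completion. *NeurIPS*, 2023.
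3. M. Shao, Y. Zhang. Distribution-free matrix prediction under arbitrary missing pattern. arXiv preprint, 2023.
4. R. Lunde, M. Yang, E. Levina, J. Zhu. Conformal prediction for dyadic regression under complex missingness. arXiv:2606.11136.
5. C. Lee, K. Kim, S. Jung. Conformalized projection intervals for downstream functionals of partially observed matrices. arXiv:2612.17009.
6. T. Hailperin. Best possible inequalities for the probability of a logical function of events. *Amer. Math. Monthly*, 1965.
7. W. Ji, L. Lei, A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
8. S. Bates, A. Angelopoulos, L. Lei, J. Malik, M. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM*, 2021.
9. A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.
10. Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.
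11. C. Dwork, D. Lee, H. Lin, P. Tankala. From pseudorandomness to multi-group fairness and back. *COLT*, 2023.
12. S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Price of correlations in stochastic optimization. *Oper. Res.*, 2012.
13. G. Even, O. Goldreich, M. Luby, N. Nisan, B. Veličković. Approximations of general independent distributions. *STOC*, 1992.
14. A. Ramachandra, K. Natarajan. Tight probability bounds with pairwise independence. arXiv:2006.00516.
15. A. Ramachandra. Dimension dependent correlation gap bounds under restricted independence. arXiv:2609.02659.
16. S. Cao, P. Liang, G. Valiant. One-sided matrix completion from two observations per row. arXiv:2306.04049.
17. H. R. Zhang, Z. Zhang, H. L. Nguyen, G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.
18. Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
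19. G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.
20. C. Mao, S. Zhang. Impossibility of latent inner product recovery via rate distortion. arXiv:2407.11932.
21. N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.
22. C. M. Le, E. Levina, R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017.

## A1 Additional Technical Background

**Fact A1** [21]. *There are an absolute constant $\kappa_0>0$ and a deterministic polynomial-time algorithm that, given a matrix $W$, finds sign vectors $u,v$ with $\langle W,uv^\top\rangle\ge\kappa_0\|W\|_\square$.*

**Fact A2** [22, Theorem 2.1]. *Let $A$ be the adjacency matrix of a graph on $m$ vertices with independent edges of probabilities $p_{ij}$, and let $a=m\max p_{ij}$. With probability at least $1-m^{-2}$, the following holds. Delete the edges incident to any set of at most $10m/a$ vertices, obtaining an adjacency matrix $A'$ with maximum degree $a'$. Then $\|A'-\mathbb EA\|\le C(\sqrt a+\sqrt{a'})$ in spectral norm, for an absolute constant $C$.*

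## A2 Mathematical Proofs

### A2.1 Risk Predictions

**Proof of Lemma 1.** Fix a member $r$, and let $t$ be its largest grid point not exceeding $\tau$. By a union bound over members, it suffices to show that at most $6n_c/J$ of its residuals lie in $(t,\tau]$, except with probability $2e^{-\mu/(3J)}$.

Let $I$ consist of the $\lceil6n_c/J\rceil$ columns with the largest residuals not exceeding $\tau$, with ties broken as before. If there are not that many, the claim is immediate. By Chernoff's bounds, except with probability $e^{-\mu/3}+e^{-3\mu/(4J)}$, we have $m_r\le2\mu$ and at least $3\mu/J$ entries of $I$ are observed.

These entries have consecutive ranks, and $3\mu/J\ge\lceil m_r/J\rceil$. One of them is therefore a grid point. Hence at most $|I|-1\le6n_c/J$ residuals lie in $(t,\tau]$. ∎

**Proof of Lemma 2.** Let $\mathcal W$ contain every matrix $W$ that can be formed within $L^2$ rounds, under any sequence of choices of sign vectors. This class does not depend on the data, and $\log|\mathcal W|\le CL^3\max\{n_r,n_c\}$. For each $W\in\mathcal W$, Bernstein's inequality gives

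$$\mathbb P\big[|\langle Y-Q,W\rangle|>1/L\big]\le2\exp\big(-p_1n_rn_c/(3L^2)\big).$$

If $C_0$ is large, all these deviations are at most $1/L$ with probability at least $1-1/L$. We work on this event.

Every update has $\langle Q-\hat Q,W\rangle>1/L$. It lowers the mean squared error by more than $2/L^2-1/L^2=1/L^2$, and clipping cannot increase that error. The initial error is at most one, so the stopping rule is met within $L^2$ rounds.

At that round, $\Delta(Q,\hat Q)=\langle Q-\hat Q,W'\rangle$ for some $W'\in\mathcal W$ built on the current level sets. By Fact A1,

$$\Delta(Q,\hat Q)\le\frac1L+\sum_\ell\big\|(Y-\hat Q)\circ\mathbb I[\hat Q=\ell]\big\|_\square\le\frac1L+\frac2{\kappa_0L}.$$

Outside the event, $\Delta\le1$. Taking expectations completes the proof. ∎

**Proof of Lemma 3.** Replace $z_i^\tau$ by $q_i^\tau$ in the second argument of $h$, one coordinate at a time. By multilinearity, step $i$ changes the column average by

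$$\mathbb E_c\Big[(Q_j-\hat Q_j)(x_i,c)\,g\big(\hat Q_j(x_i,c),c\big)\Big],\qquad j=j_i.\tag{8}$$

Here $|g|\le B$, and the function $g$ is determined by the other members and their grid indices. Once those members are fixed, at most $KJ+1$ functions $g$ arise as $\tau$ varies.

Fix $g$ and $j$, and let $u(r)$ be the sign of (8) at $x_i=r$. The average of its absolute value over all rows is

$$\sum_\ell\big\langle(Q_j-\hat Q_j)\circ\mathbb I[\hat Q_j=\ell],\ u\,g(\ell,\cdot)^\top\big\rangle\le B\Delta(Q_j,\hat Q_j).$$

Given the other members, $X_i$ is uniform on at least $n_r/2$ rows, which costs a factor of two. Bound the supremum over $\tau$ by the sum over $g$ and $j$, and then sum over $i$. ∎

### A2.2 Characterization of the Optimal Level

**Proof of Proposition 1.** Let $\lambda=\sum_iq_i$. The arithmetic–geometric mean inequality and concavity give

$$f(q)\ge1-(1-\lambda/K)^K\ge[1-(1-1/K)^K]\min\{1,\lambda\}.$$

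Equality holds at $q=(1/K,\dots,1/K)$. Placing mass $\alpha$ there and the rest at zero proves the formula for $\beta_1$. The formula for $\beta_K$ follows from $U_K=f$.

For the upper bound on $\beta_k$, let $q$ have $k+1$ coordinates equal to $1/2$ and the rest zero. The uniform distribution on odd-parity strings in these coordinates is $k$-wise independent. Thus $U_k(q)=1$, while $f(q)=1-2^{-k-1}$. Again place mass $\alpha$ at $q$ and the rest at zero.

For the lower bound, let $m$ be the even number in $\{k,k+1\}$. It suffices to show that $f\ge(1-e^{-m/4})U_k$. If $\lambda\ge m/4$, this follows from $f\ge1-e^{-\lambda}$. The case $\lambda=0$ is trivial.

Suppose $0<\lambda<m/4$. The inclusion–exclusion sum truncated at order $m-1\le k$ is the same for all $k$-wise independent laws. It bounds $U_k$ from above and exceeds $f$ by at most $\lambda^m/m!$. Monotonicity in $\lambda$ and Stirling's bound then give

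$$\frac{U_k-f}{f}\le\frac{\lambda^m}{m!(1-e^{-\lambda})}\le\frac{(e/4)^m}{\sqrt{2\pi m}\,(1-e^{-m/4})}\le e^{-m/4},$$

which implies the required inequality.

Finally, suppose $\mathbb E_\pi U_k\ge\alpha-t$. Mix $\pi$ with the point $(1,\dots,1)$, giving that point weight $t/(1-\alpha+t)$. The mixture is feasible at level $\alpha$, and the mean of $f$ rises by at most $t/(1-\alpha)$. ∎

### A2.3 Coverage and Width Bounds

**Proof of Theorem 1.** We may assume $L\ge1$ and $\delta<\alpha$. Given $\Omega_1$ and $\Omega_2$, the column terms in (5) are independent. They are bounded by $Bp_1^{-k}$ in absolute value and have second moments at most $B^2p_1^{-k}$. Bernstein's inequality and a union bound give

$$\mathbb P\big[\sup_\tau|\hat V_x(\tau)-V_x(\tau)|>\delta\big]\le2(KJ+1)e^{-N\delta^2/(4B^2)}=1/N\le\delta.\tag{9}$$

Outside this event, (4) implies $F_x(\hat\tau_x)\le\alpha-\delta$. Hence $\hat\tau_x$ is at least the deterministic number $\tau_x(\alpha-\delta)$. Since $c^*$ is marginally uniform, the miscoverage probability is at most $\delta+F_x(\tau_x(\alpha-\delta))\le\alpha$. ∎

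**Proof of Theorem 2.** Put $t=(1-\alpha)\varepsilon/2$ and $\tau=\tau_X(\beta_k(\alpha)-\varepsilon)$. This threshold does not depend on the samples. The claim is trivial unless $\varepsilon D^{1/15}$ is large, so we may assume $L\ge1$, $6K/J\le\varepsilon/4$ and $3\delta\le t/2$.

By Lemma 1, (9), and Markov's inequality applied to (6), the following hold except with probability $C/(\varepsilon D^{1/15})$:

- $\tilde F_X(\tau)\le F_X(\tau)+\varepsilon/4$;
- both suprema in (6) are at most $t/4$;
- $\hat V_X(\tau)\le V_X(\tau)+\delta$.

Together with Proposition 1, these give

$$\mathbb E_cf(q^\tau(c))\le\beta_k(\alpha)-\varepsilon+\frac\varepsilon4+\frac t4<\beta_k(\alpha)-\frac\varepsilon2\le\beta_k(\alpha-t).$$

Apply definition (7) to the empirical distribution of $q^\tau(c)$. It follows that $\mathbb E_cU_k(q^\tau(c))<\alpha-t$. Therefore $\hat V_X(\tau)\le\alpha-3t/4+\delta\le\alpha-2\delta$, and so $\hat\tau_X\le\tau$. ∎

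**Proof of Theorem 3.** We take $M=\hat M+R$ with $R$ random. Since (1) holds for every matrix, it also holds under every prior.

*(a)* As $\beta>\beta_k(\alpha)$, there is a distribution $\pi$ with $\mathbb E_\pi f<\beta$ and $\alpha':=\mathbb E_\pi U_k>\alpha$. The second inequality can be made strict by adding a small mass at $(1,\dots,1)$.

Assign the rows types $1,\dots,K$ cyclically. Under the prior $\Pi_0$, draw $q(c)\sim\pi$ independently for each column. Given these vectors, let the entries $R_{r,c}$ be independent Bernoulli variables, with mean $q_i(c)$ when row $r$ has type $i$.

Consider a group $x$ whose $i$-th member has type $i$ for every $i$. Such groups form a fraction at least $(2K)^{-K}$ of all groups. Define $\Pi_x$ like $\Pi_0$, except that the members' entries in column $c$ follow a $k$-wise independent law attaining $U_k(q(c))$.

Given $\Omega$ and $c^*$, the observations have the same law under both priors unless some column has $k+1$ observed members. This remains true if all other rows are revealed. The total variation distance is therefore at most $\binom K{k+1}p^{k+1}n_c=o(1)$.

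Under $\Pi_x$, the maximum test residual equals one with probability $\alpha'$. Validity forces $\mathbb P[\hat\tau_x\ge1]\ge\alpha'-\alpha$. Under $\Pi_0$, this probability is then at least $\alpha'-\alpha-o(1)$. Also under $\Pi_0$, the law of large numbers gives $F_x(0)\to\mathbb E_\pi f<\beta$ in probability, so $\tau_x(\beta)=0$ with probability tending to one. Consequently,

$$\sup_M\mathbb P[\hat\tau_X>\tau_X(\beta)]\ge(2K)^{-K}(\alpha'-\alpha)-o(1).$$

*(b)* Choose $\alpha/K<\theta<\min\{\beta,1/K\}$. Under $\Pi_0$, each column is independently all ones with probability $\theta$, and all zeros otherwise. Under $\Pi_x$, each column independently has, with probability $K\theta$, a single one at a uniformly chosen member of $x$, and is otherwise zero.

The observations in the rows of $x$ have the same law unless two members share an item. The argument of (a) now applies with $\alpha'=K\theta$. For a fixed group, set all other rows to zero under both priors, so that reading them gives no information. ∎

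### A2.4 Oracle Accuracy: The Upper Bound

From here on, $d$ is sufficiently large, and $C,\kappa$ are positive constants that do not depend on $n$, $d$ or the matrices.

**Lemma A1.** *Fix $\eta\in(0,1)$. Let $A_1,\dots,A_K\in\{0,1\}^{n\times n}$ all be observed on independent samples $\Omega_1,\dots,\Omega_{K+1}$ of rate $p_1=p/(K+2)$. Let $T(x)=\mathbb E_c\prod_iA_i(x_i,c)$. There is an estimator $\hat T$ such that, for $X$ uniform on $[n]^K$,*

$$\mathbb P\big[|\hat T(X)-T(X)|>7\eta\big]\le C\log d/d^2.$$

**Proof.** Write $d_1=p_1n$, and let $\mathbb E_x$ average over $[n]^K$. Each exceptional event below has probability $O(d^{-2})$.

*Step 1: a surrogate for $T$.* Call a row or column heavy if it contains more than $2d_1$ entries of $\Omega_i$. Each is heavy with probability at most $e^{-d_1/3}$, so by Markov's inequality we may assume that at most $10n/d_1$ are heavy. Let $Y_i$ be $A_i\circ\mathbb I[\Omega_i]/p_1$ with the heavy rows and columns set to zero.

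Fact A2, applied to the bipartite graph with edge probabilities $p_1A_i$, gives $\|Y_i-A_i\|\le Cn/\sqrt d$. Let $\hat A_i\in[0,1]^{n\times n}$ be closest to $Y_i$ in spectral norm, and set $Z_i=Y_i-\hat A_i$. Then

$$\|Z_i\|\le Cn/\sqrt d.\tag{10}$$

Define

$$W_i(x,c)=\prod_{l<i}\hat A_l(x_l,c)\prod_{l>i}A_l(x_l,c),\qquad\tilde T(x)=\mathbb E_c\Big[\prod_i\hat A_i(x_i,c)+\sum_iW_i(x,c)Z_i(x_i,c)\Big].$$

By telescoping, $\tilde T(x)-T(x)=\sum_i\mathbb E_c[W_i(x,c)(Y_i-A_i)(x_i,c)]$. Each summand is bounded by two in absolute value, and $W_i\in[0,1]$ is independent of $\Omega_i$. By Chernoff's bound, trimming changes row $x_i$ with probability at most $Ce^{-\kappa d}$. Bernstein's inequality for the untrimmed row then gives $\mathbb P[|\tilde T(x)-T(x)|>\eta]\le Ce^{-\kappa d}$. By Markov's inequality, we may assume

$$\mathbb E_x\big(|\tilde T-T|-\eta\big)_+\le d^{-2}.\tag{11}$$

*Step 2: a finite class of candidates.* Put $s=\lceil\eta^{-2}\log(2d)\rceil$. Let $\mathcal T$ consist of the functions

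$$x\mapsto\frac1s\sum_{a=1}^s\prod_i\sigma_i(x_i,a),\qquad\sigma_1,\dots,\sigma_K\in\{0,1\}^{n\times s}.$$

Sampling $s$ columns at random and applying Hoeffding's inequality shows that some $T^\circ\in\mathcal T$ satisfies

$$\mathbb E_x\mathbb I\big[|T^\circ-T|>\eta\big]\le d^{-2}.\tag{12}$$

Let $\mathcal F$ consist of the indicators $\varphi=\mathbb I[T'-T''>6\eta]$ with $T',T''\in\mathcal T$. Then $|\mathcal F|\le2^{2Kns}$. Write $\rho_\varphi=\mathbb E_x\varphi$.

*Step 3: estimating every $\mathbb E_x[\varphi\tilde T]$.* The contribution of $\prod_i\hat A_i$ is known. The rest is the mean, over a uniform pair $(x,c)$, of

$$G_\varphi(x,c)=\sum_iW_i(x,c)\,\frac1n\sum_{r=1}^n\varphi(x^{i\to r})Z_i(r,c),$$

where $x^{i\to r}$ has $x_i$ replaced by $r$. By (10), $\mathbb E_x\mathbb E_cG_\varphi^2\le C\rho_\varphi/d$. We can evaluate $G_\varphi(x,c)$ whenever the $K$ entries $(x_l,c)$ are observed.

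We obtain such pairs by forming synthetic groups, in the spirit of [1]. In each column, list the rows observed in $\Omega_{K+1}$ in random order, followed by the other rows in random order. Convert this uniform permutation into an i.i.d. uniform sequence as follows. After $u$ distinct rows have appeared, repeat a uniformly chosen one of them with probability $u/n$, and otherwise take the next row in the list.

Draw $\lfloor nd_1/(4K)\rfloor$ i.i.d. uniform columns, and give each draw the next $K$ rows of its column's sequence. The resulting pairs $(x,c)$ are i.i.d. uniform and independent of $\Omega_1,\dots,\Omega_K$. A pair is fully observed if its column has at least $d_1/2$ observations and is drawn at most $d_1/(2K)$ times. This fails with probability at most $Ce^{-\kappa d}$, so we may assume that at most $n$ pairs are incomplete. We use the value zero for those pairs.

Divide the pairs into $b=64Kns$ equal blocks, discarding any remainder. Each block has size at least $\kappa d/s$. Before the zero substitutions, Chebyshev's inequality shows that a block mean errs by more than $\omega\sqrt{\rho_\varphi}$ with probability at most $1/8$, where $\omega=C\sqrt s/d$. By Hoeffding's inequality, fewer than $b/4$ blocks err for every $\varphi\in\mathcal F$, except with probability $|\mathcal F|e^{-b/32}\le e^{-n}$.

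The substitutions affect at most $n<b/4$ further blocks. The medians of the block means therefore yield estimates $\hat\Lambda_\varphi$ with

$$\big|\hat\Lambda_\varphi-\mathbb E_x[\varphi\tilde T]\big|\le\omega\sqrt{\rho_\varphi}\qquad\text{for all }\varphi\in\mathcal F.\tag{13}$$

*Step 4: selection.* Choose any $\hat T\in\mathcal T$ satisfying

$$\big|\mathbb E_x[\varphi\hat T]-\hat\Lambda_\varphi\big|\le2\eta\rho_\varphi+\omega\sqrt{\rho_\varphi}+2d^{-2}\qquad\text{for all }\varphi\in\mathcal F,$$

or an arbitrary element if there is none. By (11)–(13), $T^\circ$ qualifies. For $\varphi=\mathbb I[\hat T-T^\circ>6\eta]$, the constraints on $\hat T$ and $T^\circ$ give

$$6\eta\rho_\varphi\le4\eta\rho_\varphi+2\omega\sqrt{\rho_\varphi}+4d^{-2}.$$

Hence $\rho_\varphi\le C(\omega^2+d^{-2})\le C\log d/d^2$. Exchanging $\hat T$ and $T^\circ$, and then using (12), completes the proof. ∎

**Proof of the upper bound in Theorem 4.** Form $K+2$ independent samples, and use one to build grids with $J=\lceil12K/\varepsilon\rceil$. For each of the $(J+1)^K$ index vectors, apply Lemma A1 to the remaining samples with $A_i=1-Q_{j_i}$ and $\eta=\varepsilon/14$.

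Tuples of distinct rows form a fraction at least $2^{-K}$ of $[n]^K$. A union bound therefore gives an estimate $\hat F_X$ with $\sup_\tau|\hat F_X(\tau)-\tilde F_X(\tau)|\le\varepsilon/2$, except with probability $C\log d/d^2$.

Output $\hat\tau_X=\min\{\tau\ge0:\hat F_X(\tau)\le\alpha\}$. By (4), $F_X(\hat\tau_X)\le\alpha+\varepsilon/2$, so $\hat\tau_X\ge\tau_X(\alpha+\varepsilon)$. By Lemma 1, outside a further event of probability $Ce^{-\kappa d}$, we have $\hat F_X(\tau_X(\alpha-\varepsilon))\le\alpha$. This gives $\hat\tau_X\le\tau_X(\alpha-\varepsilon)$. ∎

### A2.5 Oracle Accuracy: The Lower Bound

**Proof of the lower bound in Theorem 4.** Let a method have worst-case failure probability $\rho$. Put $H=\lceil d^2/\log d\rceil$, so that $\max\{d,16,4K\}\le H\le n/2$.

*The prior.* For each label in $[H]$, fix $\lfloor n/(2H)\rfloor$ *anchor* users with that label. The anchors make up between a quarter and a half of all users. Give each remaining user $r$ an independent uniform label $\ell_r$. With all $g_{\ell,c}$ and $e_{r,c}$ independent standard Gaussians, and $\Phi$ their distribution function, set

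$$R_{r,c}=\Phi\big((g_{\ell_r,c}+e_{r,c})/\sqrt2\big),\qquad M=\hat M+R.$$

*An accurate method detects shared labels.* Call $x$ a *probe* if $x_1$ is not an anchor and $x_2,\dots,x_K$ are anchors with distinct labels. Probes form a fraction at least $8^{-K}$ of all groups.

If all labels in a probe differ, then $\mathbb EF_x(\tau)=1-\tau^K$ for $\tau\in(0,1)$. Otherwise exactly two labels match, and Jensen's inequality makes this expectation strictly smaller. For $\tau^*$ slightly below $(1-\alpha)^{1/K}$ and some $\varepsilon_0>0$, the first expectation exceeds $\alpha+2\varepsilon_0$ and the second is below $\alpha-2\varepsilon_0$.

By Hoeffding's inequality, except with probability $e^{-2n\varepsilon_0^2}$, a probe without a match has $\tau_x(\alpha+\varepsilon)>\tau^*$, and a probe with a match has $\tau_x(\alpha-\varepsilon)\le\tau^*$. Declare a match when $\hat\tau_x\le\tau^*$. On a random probe, this declaration is wrong with probability at most $8^K\rho+e^{-2n\varepsilon_0^2}$.

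*Detection recovers the labels.* For a non-anchor $r$ and a label $\ell$, consider the probes with $x_1=r$ and $\ell_{x_2}=\ell$. The fraction of them containing a match is one if $\ell=\ell_r$, and $(K-2)/(H-1)\le1/2$ otherwise. Let $\hat\ell_r$ maximize the fraction of declared matches.

If $\hat\ell_r\ne\ell_r$, then at least a quarter of the declarations are wrong for one of these two labels. This is a fraction at least $1/(4H)$ of the probes starting with $r$. Averaging over non-anchors gives

$$\operatorname{avg}_r\mathbb P[\hat\ell_r\ne\ell_r]\le4H\big(8^K\rho+e^{-2n\varepsilon_0^2}\big).\tag{14}$$

*The labels cannot be recovered.* Given the labels and $\Omega$, the columns are independent. The observed values of $\Phi^{-1}(R)$ in a column follow $\mathcal N(0,\Sigma)$ with $\Sigma\succeq I/2$. This matrix has unit diagonal, and its off-diagonal entries are $1/2$ for matching labels and zero otherwise. Since $u-\log(1+u)\le u^2$ for $u\ge-1/2$,

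$$\mathbb E\,\mathrm{KL}\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,I)\big)\le\tfrac12\,\mathbb E\|\Sigma-I\|_F^2\le\frac{d^2}{8H}.$$

The mutual information between the labels and the data is therefore at most $nd^2/(8H)$. The test items and external randomness add nothing to it.

There are at least $n/2$ independent unknown labels. The average information about one of them is thus at most $d^2/(4H)\le(\log H)/4$. By Fano's inequality, the left side of (14) is at least $3/4-\log2/\log H\ge1/2$. Since $n\ge d^2$, we conclude that

$$\rho\ge8^{-K}\Big(\frac1{8H}-e^{-2n\varepsilon_0^2}\Big)\ge\kappa\,\frac{\log d}{d^2}.\qquad∎$$
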